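# Global Optimization by Restarted Penalty Decomposition for Perturbed Problems with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty decomposition methods approach stationary points of problems with a nonconvex constraint $x\in D$. In experiments of Kanzow and Lapucci they often reach a global minimizer, especially when the penalty parameter $\tau$ is small. We ask how many restarts make this reliable, and we answer the question when the linear term of the objective carries Gaussian noise of standard deviation $\sigma$. Let $D$ be any compact set, with Gaussian width $w(D)$, and let the remaining data be convex. With probability $1-\delta$, a restarted inexact method solves the penalty subproblem globally to accuracy $\varepsilon$ in
$$\big(4e^{\tau w(D)/\sigma}/\delta\big)^{O(1)}\,\tilde O\big(\log(1/\varepsilon)\big)$$
steps. The exponent $\tau w(D)/\sigma$ is optimal up to a constant factor among black-box methods. If all constraints are contained in $D$, a variant solves the original problem. In particular, sparse portfolio problems with bounded curvature can be solved globally, at polynomial cost per digit, after a perturbation of any fixed size.

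## 1 Introduction

The subject of this paper is the global solution of
$$\min_x\ f(x)-\langle c,x\rangle\quad\text{s.t.}\quad G(x)\in C,\ x\in D. \tag{1.1}$$
Here $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb Y$ are continuously differentiable, and $C$ is a nonempty closed convex subset of a Euclidean space $\mathbb Y$. The set $D$ is compact, possibly nonconvex, and accessible through projections.

Penalty decomposition was introduced for sparsity constraints by Lu and Zhang [15] and extended to general sets by Kanzow and Lapucci [11]. It alternates between the two blocks of the subproblem
$$\min_{x\in\mathbb R^n,\,y\in D}\ q(x,y):=f(x)-\langle c,y\rangle+\frac\tau2\Big(\|x-y\|^2+\operatorname{dist}_C^2(G(x))\Big). \tag{1.2}$$
We attach the linear term to the copy $y$, which amounts to adding the multiplier term $\langle c,x-y\rangle$ to the penalty function of [11].

The theory in [11] concerns stationarity, but its experiments show more. On a cardinality-constrained example in [11, Section 6.1], all of 1000 random starts reach the global minimizer when the initial penalty is $0.1$, and 549 do so when it is $100$. This suggests a question: *how many restarts does global optimality cost, as a function of $\tau$ and $D$?*

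A worst-case bound comes from starting at every point of a net of $D$. For convex data, Lemma 2.2(a) below and Sudakov's inequality show that $\exp(O(\tau w(D)^2/\varepsilon))$ starts give accuracy $\varepsilon$. On the simplex, this is the order $n^{O(1/\varepsilon)}$ of the approximation schemes in [3, 5]. Branch-and-bound methods depend only logarithmically on $1/\varepsilon$ for nondegenerate instances [8, 18], but their constants depend on the instance and grow exponentially with $n$. For semi-algebraic problems, nondegeneracy holds under generic linear perturbations [7], without quantitative bounds.

Smoothed analysis [19] makes such genericity quantitative. It has produced global algorithms for binary linear programs [4] and for low-rank quasi-concave minimization over integral polytopes [12]. Random quadratic perturbations of continuous problems are studied in [6]. We know of no earlier bound for global optimization over arbitrary compact sets that is both dimension-free and logarithmic in $1/\varepsilon$.

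We prove such a bound for
$$c\sim N(\bar c,\sigma^2I),\qquad \bar c\in\mathbb R^n\text{ arbitrary}. \tag{1.3}$$
In the exponent of the net bound, the accuracy $\varepsilon$ is replaced by the size $\sigma w(D)$ of the perturbation on $D$. Every further digit then costs essentially the same as the first. The method combines random restarts, as in basin hopping [14, 20], with a list of promising points, as in [1]. Its analysis rests on two estimates for near-optimal points which hold at all scales simultaneously.

Section 2 collects notation and states the two estimates as a condition on $c$. Section 3 presents the algorithm and proves convergence under this condition. Section 4 shows that the condition holds with high probability, which gives the main result, Theorem 4.4. Section 5 contains the lower bound, Section 6 treats particular instances, and Section 7 concludes.

## 2 Preliminaries

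We write $\Pi_D$ for the set-valued projection onto $D$ and $Z$ for a standard Gaussian vector in $\mathbb R^n$. A set is *$r$-separated* if its points have mutual distances at least $r$. All selections made by algorithms are assumed to be measurable.

**Assumption 2.1.** The set $D$ is nonempty and compact. With $F:=f+\frac\tau2\operatorname{dist}_C^2\circ\, G$, the function $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>-\tau$. We put $\rho:=\tau^2/(\tau+\mu)$.

This holds with $\rho=\tau$ if $f$ is convex and $G(x)\in C$ consists of affine equations and convex inequalities. Nothing beyond compactness is required of $D$.

The function $h:=F+\frac\tau2\|\cdot\|^2$ is $(\tau+\mu)$-strongly convex, so $q(\cdot,y)$ has a unique minimizer $x(y)$. Put $\phi(y):=h^*(\tau y)$, where $h^*$ is the convex conjugate. Then $\nabla\phi(y)=\tau x(y)$, and $\psi(y):=\min_x\{F(x)+\frac\tau2\|x-y\|^2\}$ satisfies
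$$\psi=\tfrac\tau2\|\cdot\|^2-\phi,\qquad \phi\text{ convex},\qquad \nabla\phi\text{ Lipschitz with constant }\rho. \tag{2.1}$$
Define the value function and the optimality gap by
$$V(c):=\max_{y\in D}\{\langle c,y\rangle-\psi(y)\},\qquad \Delta_c(y):=V(c)-\langle c,y\rangle+\psi(y).$$
The optimal value of (1.2) is $q^*=-V(c)$. We denote by $y^*$ a point of $D$ with $\Delta_c(y^*)=0$. By strong convexity, $\|\nabla_xq(x,y)\|\le\tau r$ implies
$$\|\tau x-\nabla\phi(y)\|\le\rho r,\qquad 0\le q(x,y)-q^*-\Delta_c(y)\le\tfrac\rho2r^2. \tag{2.2}$$

**Lemma 2.2.** *Let $y,\zeta\in\mathbb R^n$.*

*(a) If $y^+\in\Pi_D\big((\nabla\phi(y)+c)/\tau\big)$, then $\Delta_c(y^+)\le\frac\rho2\|y-y^*\|^2$.*

*(b) If $y^+\in\Pi_D\big((\nabla\phi(y^*)+\rho y^*+c+\zeta)/(\tau+\rho)\big)$, then*
$$\Delta_c(y^+)+\tfrac\rho2\|y^+-y^*\|^2\le\langle\zeta,y^+-y^*\rangle.$$

*Proof.* Put $Q_y(v):=\Delta_c(v)+\phi(v)-\phi(y)-\langle\nabla\phi(y),v-y\rangle$. By (2.1), this function equals $\frac\tau2\|v\|^2-\langle\nabla\phi(y)+c,v\rangle$ up to a constant, and
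$$\Delta_c(v)\le Q_y(v)\le\Delta_c(v)+\tfrac\rho2\|v-y\|^2.$$
In (a), $y^+$ minimizes $Q_y$ over $D$. In (b), it minimizes $Q_{y^*}(v)+\frac\rho2\|v-y^*\|^2-\langle\zeta,v-y^*\rangle$ over $D$. In both cases, compare with $v=y^*$. ∎

The *Gaussian width* and the *Wills functional* of a nonempty compact set $A$ are
$$w(A):=\mathbb E\max_{y\in A}\langle Z,y\rangle,\qquad W(A):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}_A^2(z)/2}\,dz\ \ge1.$$
McMullen's inequality states that $\log W(A)\le w(A)$ for convex $A$; see [16], and [17] for this normalization. Our complexity parameter is
$$\Lambda:=\log W\Big(\frac\rho\sigma\operatorname{conv}D\Big)\le\min\Big\{\frac{\rho\,w(D)}\sigma,\ n\log\Big(1+\frac{\rho\operatorname{diam}D}\sigma\Big)\Big\}. \tag{2.3}$$
The second bound follows by enclosing $D$ in a cube.

**Definition 2.3.** Let $k>0$. A fixed vector $c$ is *$k$-isolating* if the following conditions hold.

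(I1) For all $\theta\in D$ and $t>0$,
$$\mathbb E\max_{y\in D}\Big\{t\langle Z,y-\theta\rangle-\Delta_c(y)-\frac\rho2\|y-\theta\|^2\Big\}\le\frac{kt^2}\rho.$$

(I2) For all $r>0$ and all $r$-separated sets $P\subseteq D$,
$$\sum_{y\in P}\exp\Big(-\frac{8k\,\Delta_c(y)}{\rho r^2}\Big)\le e^k.$$

Condition (I1) always holds with $k=n/2$, so $k$ plays the role of an effective dimension. Condition (I2) limits the number of separated points that are nearly optimal.

## 3 Algorithm and Convergence

The method keeps a list of pairs $(x,y)$. In each stage it restarts a randomly perturbed decomposition step many times from every pair, and retains a separated set of the best outcomes.

**Algorithm 3.1** (Restarted Inexact Penalty Decomposition).

**(S.0)** Choose $k\ge\log4$, a positive $r_0\ge\operatorname{diam}D$, a point $y^0\in D$, and $x^0$ with $\|\nabla_xq(x^0,y^0)\|\le\tau r_0$. Set $\mathcal L_0:=\{(x^0,y^0)\}$ and $j:=1$.

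**(S.1)** Set
$$r_j:=2^{-j}r_0,\qquad t_j:=\frac{\rho r_j}{4\sqrt k},\qquad N_j:=\big\lceil4e^{1600k}(k+2\log j)\big\rceil.$$

**(S.2)** For each $(x,y)\in\mathcal L_{j-1}$, repeat the following $N_j$ times. Draw an independent $Z$ and compute a candidate $(x^+,y^+)$ with
$$y^+\in\Pi_D\Big(\frac{\tau x+\rho y+c+t_jZ}{\tau+\rho}\Big),\qquad\|\nabla_xq(x^+,y^+)\|\le\tau r_j.$$

**(S.3)** Let $(x^j,y^j)$ be a candidate with the least value of $q$. Discard all candidates whose value exceeds $q(x^j,y^j)+\rho r_j^2$. Let $\mathcal L_j$ be a maximal subfamily of the rest whose $y$-components have mutual distances at least $r_j$.

**(S.4)** Increase $j$ by one and return to (S.1).

We call the computation of one candidate a *step*. It consists of one projection and one inexact $x$-update. The projection minimizes
$$q(x,\cdot)+\tfrac\rho2\|\cdot-y\|^2-t_j\langle Z,\cdot\rangle$$
over $D$, so it is the usual $y$-update with noise and a proximal term as in [2]. The algorithm does not use $\bar c$.

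**Theorem 3.2.** *Let $c$ be $k$-isolating. With probability at least $1-2e^{-k}$, the following statements hold for all $m\ge1$:*

*(a) $q(x^m,y^m)\le q^*+4^{-m}\rho r_0^2$.*

*(b) The first $m$ stages take at most $e^{\gamma k}m\log(2m)$ steps, where $\gamma$ is an absolute constant.*

*Proof.* Put
$$E(v):=\Delta_c(v)+\tfrac\rho2\|v-y^*\|^2,\qquad B(\zeta):=\max_{v\in D}\{\langle\zeta,v-y^*\rangle-E(v)\}\ge0.$$
Call stage $j$ *successful* if it produces a candidate with $E(y^+)\le\frac\rho2r_j^2$.

We first record the consequences of success. Such a candidate satisfies $\|y^+-y^*\|\le r_j$ and, by (2.2), $q(x^+,y^+)\le q^*+\rho r_j^2$. This gives (a) for $m=j$. Since $q(x^j,y^j)\ge q^*$, the candidate is not discarded. By maximality,
$$\mathcal L_j\text{ contains a pair }(x,y)\text{ with }\|y-y^*\|\le2r_j. \tag{3.1}$$
Moreover, all members of $\mathcal L_j$ satisfy $\Delta_c(y)\le2\rho r_j^2$. Hence (I2) yields
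$$|\mathcal L_j|\le e^{17k}. \tag{3.2}$$
Both (3.1) and (3.2) also hold for $j=0$.

Now condition on the first $j-1$ stages, and suppose that $(x,y)\in\mathcal L_{j-1}$ is a pair as in (3.1). Define
$$d:=\tau x+\rho y-\nabla\phi(y^*)-\rho y^*.$$
By (2.1) and (2.2),
$$\|d\|\le\rho r_{j-1}+2\rho\|y-y^*\|\le5\rho r_{j-1}=40\sqrt k\,t_j.$$
A candidate generated from this pair satisfies Lemma 2.2(b) with $\zeta=d+t_jZ$. Therefore
$$E(y^+)\le2\langle\zeta,y^+-y^*\rangle-E(y^+)\le B(2\zeta).$$
The stage is thus successful whenever $\zeta$ lies in $A:=\{\zeta: B(2\zeta)\le\frac\rho2r_j^2\}$.

Condition (I1) with $\theta=y^*$ and $t=2t_j$ gives $\mathbb EB(2t_jZ)\le\rho r_j^2/4$. By Markov's inequality, $\mathbb P(t_jZ\in A)\ge\frac12$. The Cauchy–Schwarz inequality, applied to the ratio of the two Gaussian densities, gives
$$\mathbb P(t_jZ\in A)^2\le e^{\|d\|^2/t_j^2}\,\mathbb P(d+t_jZ\in A).$$
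Each trial from this pair therefore succeeds with probability at least $\frac14e^{-1600k}$. All $N_j$ trials fail with probability at most $e^{-k}j^{-2}$.

Summing over the first unsuccessful stage shows that all stages succeed with probability at least $1-2e^{-k}$. In that case, (3.2) bounds the number of steps by $e^{17k}\sum_{j\le m}N_j$. Since $k\ge\log4$, this proves (b). ∎

## 4 Isolation by Random Linear Terms

We now show that a vector drawn from (1.3) is $k$-isolating for $k$ slightly larger than $\Lambda$. The next three results hold for every continuous $\psi$ on $D$ and every $\rho>0$; they do not use (2.1).

The first is a change of variables along the gradient of a convex function, in the spirit of the Alexandrov–Bakelman–Pucci estimate. The resulting integral is Shtarkov's integral from universal coding, whose relation to $W$ is discussed in [17].

**Lemma 4.1.** *Let $k>0$, and let $\{u_i\}$ be any family of convex $C^2$ functions on $\mathbb R^n$ with gradients in $\operatorname{conv}D$. Suppose that, for all $i$ and $c$,*
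$$u_i(c)>V(c)\quad\Longrightarrow\quad\det\big(I+\rho\nabla^2u_i(c)\big)\ge e^k.$$
*Then, under (1.3),*
$$\mathbb P\big(u_i(c)>V(c)\text{ for some }i\big)\le\frac{e^\Lambda-1}{e^k-1}.$$

*Proof.* The event is a union of open sets, and hence a union of countably many of them. By monotone convergence, we may assume that the family is finite and nonempty.

Let $i(c)$ be the first index maximizing $u_i(c)$, and put
$$T(c):=c+\rho\nabla u_{i(c)}(c).$$
The vector $\nabla u_{i(c)}(c)$ is a subgradient of the convex function $\max_iu_i$ at $c$. Hence $T$ is strongly monotone and therefore injective. On each Borel set $\{c:i(c)=i\}$, it is the restriction of a $C^1$ diffeomorphism.

Let $p$ be the density of $c$, and put $\bar p(g):=\max_{y\in\operatorname{conv}D}p(g-\rho y)$. Then $p(c)\le\bar p(T(c))$ and $\int\bar p=e^\Lambda$. The pieces have disjoint images, so changing variables on each of them gives
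$$\mathbb E\det\big(I+\rho\nabla^2u_{i(c)}(c)\big)\le\int\bar p=e^\Lambda.$$
The determinant is at least $1$ everywhere. It is at least $e^k$ on the event in question, because there $u_{i(c)}(c)>V(c)$. The claim follows. ∎

**Proposition 4.2.** *For every $k>0$, condition (I1) fails with probability at most $(e^\Lambda-1)/(e^k-1)$.*

*Proof.* For $\theta\in D$ and $t>0$, put
$$V_\theta(c):=\max_{y\in D}\Big\{\langle c,y\rangle-\psi(y)-\frac\rho2\|y-\theta\|^2\Big\},\qquad u_{\theta,t}(c):=\mathbb EV_\theta(c+tZ)-\frac{kt^2}\rho,$$
where the expectation is over $Z$. Condition (I1) says exactly that $u_{\theta,t}(c)\le V(c)$ for all $\theta$ and $t$.

The function $V_\theta$ is convex and Lipschitz. Almost everywhere, its gradient exists and equals the unique maximizer. Fix $c$ and let $Y:=\nabla V_\theta(c+tZ)\in D$. The function $u_{\theta,t}$ is smooth and convex, with
$$\nabla u_{\theta,t}(c)=\mathbb EY\in\operatorname{conv}D,\qquad H:=\nabla^2u_{\theta,t}(c)=t^{-1}\,\mathbb E\big[(Y-\theta)Z^T\big].$$
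Taking the trace gives $\mathbb E\langle tZ,Y\rangle=t^2\operatorname{tr}H$. Bessel's inequality for the orthonormal variables $Z_1,\dots,Z_n$ gives $t^2\|H\|_F^2\le\mathbb E\|Y-\theta\|^2$. Furthermore,
$$V_\theta(c+tZ)\le V(c)+\langle tZ,Y\rangle-\tfrac\rho2\|Y-\theta\|^2.$$
Taking expectations, we obtain
$$u_{\theta,t}(c)-V(c)\le\frac{t^2}\rho\Big(\operatorname{tr}(\rho H)-\tfrac12\|\rho H\|_F^2-k\Big)\le\frac{t^2}\rho\big(\log\det(I+\rho H)-k\big).$$
The last step uses $H\succeq0$ and $\lambda-\lambda^2/2\le\log(1+\lambda)$ for $\lambda\ge0$. Thus Lemma 4.1 applies to the family $\{u_{\theta,t}\}$. ∎

The next proof uses the classical cutoff-rate bound for mutual information [10], whose short derivation we include.

**Proposition 4.3.** *For every $k\ge\log4$, condition (I2) fails with probability at most $(e^\Lambda-1)/(e^k-1)$.*

*Proof.* Let $P\subseteq D$ be nonempty and $r$-separated, hence finite. Put $\beta:=8k/(\rho r^2)$ and
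$$u_{P,r}(c):=\frac1\beta\Big(\log\sum_{y\in P}e^{\beta(\langle c,y\rangle-\psi(y))}-k\Big).$$
Condition (I2) says that $u_{P,r}(c)\le V(c)$ for all $P$ and $r$.

Fix $c$, and let $Y$ take the value $y\in P$ with probability $\pi_y$ proportional to $e^{-\beta\Delta_c(y)}$. Then
$$\nabla u_{P,r}(c)=\mathbb EY,\qquad\nabla^2u_{P,r}(c)=\beta\operatorname{Cov}Y.$$
Suppose that $u_{P,r}(c)>V(c)$. Then $\sum_{y\in P} e^{-\beta\Delta_c(y)}>e^k$, so $\pi_y<e^{-k}$ for every $y$.

Set $t^2:=1/(\rho\beta)=r^2/(8k)$. Let $p_y$ be the density of $N(y,t^2I)$, and let $p_\pi:=\sum_y\pi_yp_y$. Consider
$$J:=\sum_y\pi_y\int p_y\log(p_y/p_\pi).$$
This is the differential entropy of $Y+tZ$ minus that of $tZ$, with $Z$ independent of $Y$. Since Gaussian laws maximize entropy for a given covariance,
$$J\le\tfrac12\log\det(I+t^{-2}\operatorname{Cov}Y)=\tfrac12\log\det\big(I+\rho\nabla^2u_{P,r}(c)\big).$$
On the other hand, the inequalities of Jensen and Cauchy–Schwarz give
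$$e^{-J}\le\Big(\int\sqrt{p_\pi}\sum_y\pi_y\sqrt{p_y}\Big)^2\le\int\Big(\sum_y\pi_y\sqrt{p_y}\Big)^2=\sum_{y,v\in P}\pi_y\pi_v\,e^{-\|y-v\|^2/(8t^2)}.$$
The diagonal terms sum to at most $e^{-k}$. By separation, so do the other terms. Hence the determinant is at least $e^{2k}/4\ge e^k$, and Lemma 4.1 applies. ∎

We can now state the main result.

**Theorem 4.4.** *Let Assumption 2.1 hold, let $c$ be drawn from (1.3), and let $\delta\in(0,1)$. Run Algorithm 3.1 with any $k\ge\Lambda+\log(4/\delta)$. With probability at least $1-\delta$, for all $m\ge1$, it finds a pair with*
$$q(x^m,y^m)\le q^*+4^{-m}\rho r_0^2$$
*within $e^{\gamma k}m\log(2m)$ steps. In particular, the choice $k=\rho w(D)/\sigma+\log(4/\delta)$ gives the bound*
$$\Big(\frac4\delta\,e^{\rho w(D)/\sigma}\Big)^{\gamma}\,m\log(2m).$$

*Proof.* Since $k>\Lambda\ge0$, we have $(e^\Lambda-1)/(e^k-1)\le e^{\Lambda-k}\le\delta/4$. By Propositions 4.2 and 4.3, $c$ is $k$-isolating with probability at least $1-\delta/2$. For such $c$, the failure probability in Theorem 3.2 is at most $2e^{-k}\le\delta/2$. The last statement follows from (2.3). ∎

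By the second bound in (2.3), the cost can also be made polynomial in $1/\sigma$ in each fixed dimension.

For small penalty parameters, no restarts are needed. The following is a counterpart of the observation from [11] quoted in the introduction.

**Corollary 4.5.** *With probability at least $1-11(e^{2\rho w(D)/\sigma}-1)$, exact alternating minimization, $y^{\ell+1}\in\Pi_D(x(y^\ell)+c/\tau)$, satisfies $\Delta_c(y^\ell)\le2^{-\ell}\Delta_c(y^0)$ for every $y^0\in D$ and every $\ell$.*

*Proof.* Apply Proposition 4.2 with $k=1/11$ and with $2\rho$ in place of $\rho$. The corresponding condition (I1) holds with at least the stated probability.

Suppose that some $v\in D$ has $d:=\|v-y^*\|>0$ and $\Delta_c(v)\le\rho d^2$. Take $\theta=y^*$ and $t=4\rho d$, and restrict the maximum to $\{y^*,v\}$. This gives
$$4\rho d^2\,\mathbb E(Z_1-\tfrac12)_+\le\tfrac8{11}\rho d^2,$$
which contradicts $\mathbb E(Z_1-\frac12)_+>0.19$. Hence $\Delta_c(v)\ge\rho\|v-y^*\|^2$ on $D$, and Lemma 2.2(a) completes the proof. ∎

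## 5 A Lower Bound

In this section, $C=\mathbb Y$ and $\bar c=0$. A *black-box method* is a randomized algorithm that knows $D$ and $c$ and accesses $f$ through queries. A query returns either the value and first two derivatives of $f$ at a chosen point $x$, or $x(y)$ and $\psi(y)$ at a chosen point $y\in\mathbb R^n$. The proof below adapts the standard construction of hidden bumps.

**Theorem 5.1.** *Let $D$ be a closed subset of the unit sphere, and let $P\subseteq D$ be $1$-separated. Suppose that, with probability at least $0.9$, at least $M$ points $v\in P$ satisfy*
$$\langle c,v\rangle\ge\max_{y\in D}\langle c,y\rangle-\tau/400. \tag{5.1}$$
*Consider a black-box method that makes at most $T$ queries. Suppose that, for every $C^2$ function $f$ with $\frac\tau2I\preceq\nabla^2f\preceq\frac{3\tau}2I$, it returns $y\in D$ with $\Delta_c(y)<\tau/400$ with probability at least $1/2$, taken over $c$ and its own randomness. Then $T\ge M/9-1$.*

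*Proof.* We may assume $M\ge9$. The function
$$b(z):=\frac\tau{200}(1-16\|z\|^2)_+^3$$
is $C^2$ and satisfies $\|\nabla^2b\|\le96\tau/200$. The open balls $U_v$ with center $v/2$ and radius $1/4$, for $v\in P$, are disjoint. Hence, for each $S\subseteq P$, the function
$$f_S(x):=\frac\tau2\|x\|^2-\sum_{v\in S}b(x-v/2)$$
is admissible.

If $y/2\notin\bigcup_{v\in S}U_v$, then $x(y)=y/2$ and $\psi(y)=\frac\tau4\|y\|^2$, exactly as for $f_\emptyset$. For $v\in S$, the choice $x=v/2$ gives $\psi(v)\le\frac\tau4-\frac\tau{200}$.

Put each $v\in P$ into $S$ independently with probability $3/M$. Except with probability $0.1+e^{-3}$, some $v\in S$ satisfies (5.1). In that case, every $y\in D$ with $y/2\notin\bigcup_{v\in S}U_v$ has $\Delta_c(y)\ge\tau/400$.

Fix $c$ and the random choices of the method, and run it on $f_\emptyset$. Record $x$ for each query of the first kind. Record $y/2$ for each query of the second kind and for the output. These points meet at most $T+1$ balls. Except with probability $3(T+1)/M$, none of these balls is indexed by a point of $S$, and then the run on $f_S$ is identical. Averaging over $S$ gives
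$$\tfrac12\le0.1+e^{-3}+3(T+1)/M,$$
which implies the claim. ∎

The functions in this theorem satisfy Assumption 2.1 with $\rho\le\tau$. The next two examples therefore show that the exponent in Theorem 4.4 has the right order.

**Example 5.2.** Let $D=P=\{e_1,\dots,e_n\}$, and define $\ell$ by $n\,\mathbb P(Z_1>\ell)=1/20$. Both $\ell$ and $w(D)$ are asymptotic to $\sqrt{2\log n}$. Put
$$a:=\frac\tau{400\sigma},\qquad M:=\frac{e^{a\ell/2}}{40},$$
and assume $a\le\ell$ and $M\ge40$.

With probability at least $0.95$, all $c_i/\sigma$ are at most $\ell$. The number of indices with $c_i/\sigma>\ell-a$ is binomial, with mean at least $e^{a\ell-a^2/2}/20\ge2M\ge80$. By Chebyshev's inequality, it is at least $M$ with probability at least $0.95$. Theorem 5.1 now gives
$$T\ge\frac1{360}\exp\Big(\frac{\tau\ell}{800\sigma}\Big)-1.$$
This covers all values of $\tau w(D)/\sigma$ from a large constant up to order $\log n$, where enumeration takes over.

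**Example 5.3.** Let $D$ consist of the unit vectors with at most $s$ nonzero entries, where $n\ge8s$. Then $w(D)^2=O(s\log(n/s))$.

There are at least $(n/(4s))^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements [9, Lemma 10.12]. Their normalized indicator vectors form a $1$-separated set $P$. For $\sigma=\tau/(8000\,w(D))$, the oscillation of $\langle c,\cdot\rangle$ on $D$ has mean $\tau/4000$. By Markov's inequality, we may take $M=|P|$. Since $\tau w(D)/\sigma=8000\,w(D)^2$, we again have $\log M=\Omega(\tau w(D)/\sigma)$.

## 6 Particular Instances

### 6.1 Problems without Additional Constraints

If all constraints are contained in $D$, the $x$-update can be replaced by a gradient step. The method then solves (1.1) itself, and no penalty parameter has to tend to infinity.

**Corollary 6.1.** *Let $C=\mathbb Y$ and let $D$ be nonempty and compact. Suppose that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, where $L>\max\{\mu,0\}$ and $\mu$ may be negative. In Algorithm 3.1, take $\tau:=L$ and $\rho:=L-\mu$, pair each $y$ with $x:=y-\nabla f(y)/L$, and replace $q(x,y)$ by $f(y)-\langle c,y\rangle$. Then the conclusion of Theorem 4.4 holds, with $q^*$ the optimal value of (1.1).*

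*Proof.* The functions $\psi:=f$ and $\phi:=\frac L2\|\cdot\|^2-f$ satisfy (2.1). The inequalities (2.2) hold with $r=0$. No other properties of the subproblem were used. ∎

### 6.2 Sparse Portfolio Problems

Every closed subset of the unit simplex has width at most $\sqrt{2\log n}$. For $\eta>0$, choose $\sigma:=\eta/\sqrt{2\log(2n)}$. Then $\mathbb E\|c-\bar c\|_\infty\le\eta$, so the expected maximal change of the objective on the simplex is at most $\eta$. Inserting these values into Corollary 6.1 gives the following result.

**Corollary 6.2.** *In the setting of Corollary 6.1, let $D$ be contained in the unit simplex and choose $\sigma$ as above. With probability at least $1-\delta$, for all $m\ge1$, a feasible point within $2(L-\mu)4^{-m}$ of the global minimum is found with at most*
$$\Big(\frac4\delta\,(2n)^{2(L-\mu)/\eta}\Big)^\gamma m\log(2m)$$
*projected gradient steps.*

The portfolio problems of [11, Section 6.1] have
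$$f(x)=\tfrac12x^TQx,\qquad D=\{x\ge0:\ e^Tx=1,\ \|x\|_0\le s\}.$$
Projection onto this set reduces to sorting [13], and $\mu$ and $L$ are bounds on the spectrum of $Q$. For bounded $(L-\mu)/\eta$, the number of arithmetic operations is therefore polynomial in $n$, $1/\delta$ and $\log(1/\varepsilon)$. The degree depends neither on $s$ nor on $\varepsilon$, and $Q$ may be indefinite.

### 6.3 Sparsity and Rank Constraints

Let $D$ be the intersection of a closed cone with the ball of radius $R$ about the origin. A projection onto $D$ is obtained by projecting onto the cone and shortening the result to length $R$ if necessary. Standard Gaussian estimates give
$$w(D)\le R\big(\sqrt s+\sqrt{2s\log(en/s)}\big)$$
for $s$-sparse vectors, and
$$w(D)\le R\sqrt\kappa\,(\sqrt{n_1}+\sqrt{n_2})$$
for $n_1\times n_2$ matrices of rank at most $\kappa$.

For bounded $\rho R/\sigma$, that is, for a strongly random linear term, the exponent in the sparse case is of order $\sqrt{s\log(en/s)}$. Enumeration of supports has an exponent of order $s\log(en/s)$ when $s\le n/2$. For small $\sigma$, the gain over a net lies in the dependence on $\varepsilon$. This matters for rank constraints, where there is no finite list of supports.

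## 7 Conclusions

After a Gaussian perturbation of the linear term, restarted penalty decomposition converges linearly to the global optimal value of its subproblem. For convex $f$ and convex additional constraints, the cost per digit is governed by $\tau w(D)/\sigma$. When this number is small, plain alternating minimization succeeds from every starting point with high probability. When it is large, a number of steps exponential in it is sufficient and, for some sets, necessary.

The results have limits. The constant $\gamma$ from our proof is far too large for practical use. The guarantee concerns the perturbed instance and comes without a certificate. With additional constraints $G(x)\in C$, it applies to a fixed $\tau$, so tighter feasibility increases the exponent. We do not know whether $\operatorname{conv}D$ can be replaced by $D$ in (2.3).
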